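\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qbin}[3]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{#3}}

\title{Delay Optimality in Multi-Hop Networks of Symmetric Parallel Queues: A Connectivity Threshold and an Exactly Solvable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum Weighted Matching (MWM) is known to be delay optimal for a single station of symmetric parallel queues with random connectivities. In this paper, we study networks of such stations, with arbitrary topology and fixed Markov routing between stations. At a station, each queue is connected to each server independently with probability $p$. An incoming packet is connected to each queue independently with probability $q$, and must join a connected queue. We prove that if $q$ is below a positive threshold at every station, then MWM with Shortest Connected Queue placement stochastically minimizes the network occupancy at all times, among all causal policies. For servers driven by independent Poisson clocks the condition is $q\le p$, and it cannot be weakened. With Poisson clocks, Poisson arrivals and $q=p$, we solve the optimally controlled network exactly. Its stationary distribution has product form, and the occupancy of a station with $N$ queues and load $\rho<1$ is a sum of $N$ independent geometric variables with ratios $\rho(1-p)^n$, $0\le n<N$. This gives the minimum average end-to-end delay in closed form. For one such station started empty, we also find the distribution at every finite time.
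\end{abstract}

\section{Introduction}
Throughput optimal control of multi-hop wireless networks has been understood since the work of Tassiulas and Ephremides \cite{TE92}. Much less is known about delay. When connectivities are random, exact results mostly concern one or two hops. Moreover, they identify a best policy without telling us what delay it achieves. Two questions therefore remain: which policy minimizes end-to-end delay in a network, and what is the value of the minimum?

In this paper, we answer both questions for a class of networks built from the system of Halabian, Lambadaris and Lung \cite{HLL}. Each \textit{station} is a set of symmetric parallel queues, such as a cluster of relays. Its queues are connected to its servers with probability $p$. A served packet moves to another station according to fixed routing probabilities. There it is heard by each queue with probability $q$, and one of the queues that heard it must take it. The parameters may differ between stations. We study the local policy that serves by Maximum Weighted Matching (MWM) and places each packet in its Shortest Connected Queue (SCQ). Our results are as follows.

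\textit{Optimality.} If $q$ is at most a positive threshold $q^*$ at each station, MWM/SCQ stochastically minimizes the network occupancy at all times (Theorem \ref{opt}). The competing policies may be centralized and may idle, but they cannot recall a packet after seeing who heard it. The topology may contain cycles. This does not follow by applying the single-hop theorem station by station, since a packet that is forwarded early is placed with less information. For servers driven by Poisson clocks, $q^*=p$, and for every $q>p$ there is a two-station network in which holding a packet back is strictly better (Theorem \ref{sharp}).

\textit{Exact solution.} Suppose that arrivals and server clocks are Poisson and that $q=p$ at every station. This is the natural case when a relay is awake with probability $p$, whether it is to send or to receive. If all loads $\rho_j$ are below one, the network has a product form stationary distribution, and the minimum average delay is
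\begin{equation}\label{main}
\frac{1}{\gamma}\sum_{j}\ \sum_{n=0}^{N_j-1}\frac{\rho_j(1-p_j)^n}{1-\rho_j(1-p_j)^n},
\end{equation}
where $N_j$ is the number of queues of station $j$ and $\gamma$ is the total external arrival rate (Theorem \ref{exact}). In the same case we obtain the law of the longest queue (Corollary \ref{longest}) and the transient law of a single station (Theorem \ref{transient}). For Poisson networks with $q<p$, formula (\ref{main}) yields upper and lower bounds (Corollary \ref{sandwich}).

Delay optimal server allocation with random connectivities began with \cite{TE93}, where the Longest Connected Queue policy was proved optimal for one server and symmetric queues. Multi-server versions were treated in \cite{GMT,KJ,ALV}. In \cite{HLL,HLVL}, MWM was proved optimal when each queue can use at most one server per slot. The theorem of \cite{HLL} is a one-station case of Theorem \ref{opt}, and our Lemmas \ref{major} and \ref{mwm} are versions of the balancing arguments of that line of work.

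For more than one hop, minimum delay scheduling in a tandem of single queues was studied in \cite{TE94}, and threshold policies for one relay with random links in \cite{CLY}. The closest earlier result is \cite{AHY}, where a balancing policy is shown to be optimal in a symmetric two-hop relay model. These works do not cover general networks of parallel queues. The new ingredient here is a comparison between the two orders in which a placement and a service can occur (Lemma \ref{inter}).

Exact analysis of policies that compare queue lengths is hard even for two queues \cite{Kingman,Flatto}. A polling system that joins the shortest and serves the longest of three queues is analyzed in \cite{PPY}. Product forms for any number of queues, and sums resembling (\ref{main}), are known for first-come-first-served and balanced fair systems with compatibility constraints \cite{BCM,GR}. Those disciplines are not in general delay optimal. We know of no earlier closed form for the minimum delay of an arbitrary number of queues that share a server through random connectivities.

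The algebra behind our solution is classical. The transition probabilities of a station are Pieri coefficients of Hall--Littlewood polynomials \cite{Macdonald} at the parameter $1/(1-p)>1$. A related particle system, with parameter below one, appears in \cite{VP}. Lemma \ref{norm} is the known count of sublattices by index \cite{Macdonald}, and the chain in Corollary \ref{longest} is an analogue of that of \cite{Fulman}. Theorem \ref{transient} uses the Bethe ansatz for $q$-bosons on a half line \cite{vDE} and the nested contours of \cite{BBC}. The passage from a station to a network is the quasi-reversibility argument of \cite{Kelly}. Our contribution in this part is to find this structure in an optimally controlled queueing network. All of these steps are proved directly below.

Section \ref{model} sets up the model, and Section \ref{back} collects the ordering tools. Section \ref{optsec} proves optimality, and Section \ref{exactsec} gives the exact solution. Section \ref{conc} concludes.

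\section{Model Description}\label{model}
The network has $J$ stations. Station $j$ has $N_j$ queues with infinite buffers, and parameters $p_j\in(0,1]$ and $q_j\in[0,1)$. Routing is given by a substochastic matrix $(r_{jk})$, with $r_{j0}=1-\sum_k r_{jk}$. Each time slot $\tau=1,2,\dots$ has three phases.

\textit{1) Service.} Station $j$ has $K_j(\tau)\ge0$ active servers. Each of its queues is connected to each of these servers independently with probability $p_j$. The controller observes the connectivities. At each station it chooses a matching, possibly empty, between non-empty queues and servers connected to them. Every matched queue releases one packet.

\textit{2) Forwarding.} The released packets are handled one at a time, in a fixed order. A packet from station $j$ leaves the network with probability $r_{j0}$ and moves to station $k$ with probability $r_{jk}$. There it is connected to each queue independently with probability $q_k$, conditioned on at least one connection. The controller observes these connectivities and must place the packet in a connected queue. For $q_k=0$ we use the limiting rule, in which the packet is connected to one uniformly chosen queue.

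\textit{3) External arrivals.} Station $j$ receives $A_j(\tau)$ new packets, which are placed one at a time in the same way. After that, a station with $r_{kj}=0$ for all $k$ may also have \textit{dedicated arrivals}: each of its queues receives one packet independently with a common probability.

We call the process $(K_j(\tau),A_j(\tau))_{j,\tau}$ the \textit{schedule}. Its distribution is arbitrary, so traffic may be bursty and correlated. All other random draws are independent of the schedule and of each other. The initial state is fixed and arbitrary.

A \textit{policy} may be randomized, and may use the entire past of the network and the entire schedule, including its future. It cannot see a connectivity, a destination or a dedicated arrival before the step at which it is drawn. In particular, a packet is released before its connectivities at the next station are known. The model of \cite{HLL} is the case of one station, no feedback, constant $K$ and dedicated arrivals only.

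The policy \textit{MWM/SCQ} uses, at every station, a matching that maximizes the total length of the served queues, and it places each packet in a shortest connected queue. Ties are broken arbitrarily. We write $X^\pi$ for the queue length process under a policy $\pi$, and $X^*$ for the process under MWM/SCQ.

In the \textit{Poisson network}, time is continuous. External packets reach station $j$ as a Poisson process of rate $\gamma_j$, and each server is activated at the ticks of its own Poisson clock. These processes are independent, and there are no dedicated arrivals. This is a special case of the model above: each tick is a slot with either one external packet or one active server. An activation at which some queue, empty or not, is connected is called an \textit{epoch}. If the clocks of station $j$ have total rate $\nu_j$, its epochs have rate $\mu_j=\nu_j(1-(1-p_j)^{N_j})$.

A state is $x=(x^1,\dots,x^J)$ with $x^j\in\Z_+^{N_j}$, and $|\cdot|$ denotes the sum of entries. Unit vectors are $e_n$, or $e_{j,n}$ for queue $n$ of station $j$, and $\one_I=\sum_{n\in I}e_n$. A vector is \textit{sorted} if it is non-increasing, and positions in a sorted vector are \textit{ranks}. When one station is discussed we drop $j$. We put $t=1-p$, $s=1-q$, and
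\begin{gather*}
[m]_t=1+t+\dots+t^{m-1},\qquad [m]_t!=[1]_t\cdots[m]_t,\\
\qbin{m}{k}{t}=\frac{[m]_t!}{[k]_t!\,[m-k]_t!},\qquad (a;t)_m=\prod_{n=0}^{m-1}(1-at^n).
\end{gather*}

\section{Background}\label{back}
\subsection{Stochastic Ordering and Majorization}
For real random variables, $Y\le_{st}Y'$ means that $\Pr(Y>a)\le\Pr(Y'>a)$ for all $a$. For $u\in\Z^N$ and $\ell\in\Z$, let $g_u(\ell)=\sum_n(u_n-\ell)^+$. We write $u\preceq v$ if $g_u(\ell)\le g_v(\ell)$ for all $\ell$. This is weak majorization \cite{MOA}, and on $\Z_+^N$ it is the order used in \cite{HLL}. For non-negative vectors it suffices to check $\ell\ge0$, because $g_u(\ell)=g_u(0)-N\ell$ for $\ell<0$. The following lemma is standard.

\begin{lem}\label{major}
Let $u\preceq v$ be sorted and $I\subseteq\{1,\dots,N\}$. Then $u+\one_I\preceq v+\one_I$, $u-\one_I\preceq v-\one_I$ and $u^+\preceq v^+$.
\end{lem}
\begin{IEEEproof}
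Let $\delta=g_v-g_u\ge0$, and note that $g_u(\ell-1)-g_u(\ell)$ counts the entries of $u$ that are at least $\ell$. Adding $e_n$ to both vectors lowers $\delta(\ell)$ only if $u_n\ge\ell>v_n$, and then by one. In that case $\delta(\ell)\ge\delta(\ell-1)+1\ge1$. Subtracting $e_n$ lowers $\delta(\ell)$ only if $v_n>\ell\ge u_n$, and in that case $\delta(\ell)\ge\delta(\ell+1)+1\ge1$.

For a general $I$, add in increasing order of rank, or subtract in decreasing order. Re-sorting after a step then leaves the ranks still to be treated unchanged. Finally, $g_{u^+}(\ell)=g_u(\ell)$ for $\ell\ge0$.
\end{IEEEproof}

\subsection{Maximum Weighted Matching and SCQ Placement}
Label the queues of a station so that its state $x$ is sorted. Let $S$ be the set of ranks $n$ such that the first $n$ queues, empty or not, admit a larger matching than the first $n-1$. We call $S$ the \textit{service pattern}. Its law depends on $N$, $K$ and $p$, but not on $x$.

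\begin{lem}\label{mwm}
Every MWM leaves a rearrangement of $(x-\one_S)^+$. Every matching leaves a vector $y$ with $(x-\one_S)^+\preceq y$.
\end{lem}
\begin{IEEEproof}
The sets of queues that can be matched are the independent sets of a matroid \cite{EF}, and $S$ is its greedy basis. So $S$ can be matched, and it meets each initial segment in a matchable subset of maximum size. Let $H_\ell=\{n:x_n>\ell\}$, which is an initial segment. A served set $I$ has weight $\sum_{\ell\ge0}|I\cap H_\ell|$, and
\[
g_{x-\one_I}(\ell)=g_x(\ell)-|I\cap H_\ell|,\qquad \ell\ge0 .
\]
The set $S\cap H_0$ maximizes all the numbers $|I\cap H_\ell|$ at once. Hence so does every MWM. Both claims follow, since $g_y$ determines $y$ up to rearrangement.
\end{IEEEproof}

Up to rearrangement, SCQ placement turns $x$ into $x+e_Z$, where $Z$ is the largest connected rank. Its law is
\begin{equation}\label{Zlaw}
\Pr(Z=n)=s^{N-n}/[N]_s,\qquad 1\le n\le N .
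\end{equation}
At an epoch of the Poisson network, $S$ consists of the smallest connected rank, and
\begin{equation}\label{Slaw}
\Pr(S=\{n\})=t^{n-1}/[N]_t,\qquad 1\le n\le N .
\end{equation}

\section{Optimality of MWM/SCQ}\label{optsec}
We first measure how strongly service favors the longer of two queues with adjacent ranks.

\begin{defin}
The threshold $q^*(N,K,p)$ is the largest $q\in[0,1]$ such that
\begin{equation}\label{cond}
\Pr(S=I)\le(1-q)\Pr(S=I')
\end{equation}
whenever $n\notin I$, $n+1\in I$, and $I'$ is $I$ with $n+1$ replaced by $n$.
\end{defin}

\begin{lem}\label{thr}
The threshold exists and is positive. For $N\ge2$ we have $q^*(N,1,p)=p$.
\end{lem}
\begin{IEEEproof}
For $K=1$, $\Pr(S=\{n\})=pt^{n-1}$, which gives the second claim. If $p=1$, the left side of (\ref{cond}) vanishes. So let $p<1$.

Call a server \textit{free} for a set of queues if some maximum matching of that set misses it. One more queue increases the maximum matching size exactly when it is connected to a free server. If it does not, it lies in the matroid closure of the earlier queues, and deleting it does not change which later queues are selected.

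Draw $N-1$ queues. Let $\mathcal E$ be the event that their pattern is $I$ with position $n$ deleted. Let $\phi$ and $\phi'$ be the numbers of free servers for the first $n-1$ and the first $n$ of them. Inserting an unselected queue just before or just after the $n$th gives
\[
\Pr(S=I)=E[t^{\phi};\mathcal E],\qquad \Pr(S=I')=E[t^{\phi'};\mathcal E].
\]
On $\mathcal E$, deleting the edge of the $n$th queue from a maximum matching of the first $n$ leaves a maximum matching of the first $n-1$. Hence $\phi'\le\phi$. If $\Pr(\mathcal E)>0$, then with positive probability $\mathcal E$ occurs with every selected queue connected to a single server of its own and no other connections. Then $\phi'=\phi-1$. So either both probabilities vanish or $\Pr(S=I)<\Pr(S=I')$. There are finitely many pairs $(I,I')$.
\end{IEEEproof}

For example, $q^*(2,2,p)=2p/(2+p)$ for $p<1$, since $\Pr(S=\{2\})=t^2p(2-p)$ and $\Pr(S=\{1\})=t^2p(2+p)$. The next lemma is the key to the multi-hop result. It says that below the threshold, receiving a packet early does no harm.

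\begin{lem}\label{inter}
Let the law of $S$ satisfy (\ref{cond}) and let $x\in\Z_+^N$. Let $Y$ result from $x$ by one SCQ placement followed by service with pattern $S$. Let $Y'$ result from the same two operations in the opposite order. Then $Y$ and $Y'$ can be coupled so that $Y\preceq Y'$.
\end{lem}
\begin{IEEEproof}
Sort $x$ and split the ranks into maximal blocks on which $x$ is constant. Each experiment uses an independent pair $(Z,S)$. In both, condition on the block $\mathcal B$ that contains $Z$, on $S\setminus\mathcal B$, and on $k=|S\cap\mathcal B|$. Let $\mathcal B$ have $m$ ranks and common value $\ell$.

After the first operation, the vector can be re-sorted by permuting within blocks. So the entries outside $\mathcal B$ end up the same in both experiments, up to rearrangement. If $\ell=0$, the block $\mathcal B$ holds at most one packet in $Y$ and exactly one in $Y'$, and we are done. If $\ell\ge1$ and $k\in\{0,m\}$, the two outcomes coincide. Otherwise, each experiment has two possible outcomes in $\mathcal B$:
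\begin{itemize}
\item \textit{balanced}: $k-1$ entries equal $\ell-1$ and the rest equal $\ell$;
\item \textit{spread}: $k$ entries equal $\ell-1$, one equals $\ell+1$, and the rest equal $\ell$.
\end{itemize}
The balanced outcome is $\preceq$ the spread one. It suffices to show that it is at least as likely for $Y$ as for $Y'$.

If service comes first, the outcome is balanced when $Z$ is among the last $k$ ranks of $\mathcal B$. By (\ref{Zlaw}), this has probability $[k]_s/[m]_s$. If placement comes first, the lengthened queue takes the first rank of $\mathcal B$, and the outcome is balanced when this rank is in $S$.

Number the ranks of $\mathcal B$ as $1,\dots,m$, and let $\sigma$ be the conditional law of $S\cap\mathcal B$. The $k$-subsets, written as increasing sequences and ordered coordinatewise, form a distributive lattice. On it, define a probability $\omega(I)\propto s^{\sum_{n\in I}n}$. The weights $s^{\sum_{n\in I}n}$ sum to $s^{k(k+1)/2}\qbin{m}{k}{s}$, so
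\[
\omega(1\in I)=1-s^k\qbin{m-1}{k}{s}\Big/\qbin{m}{k}{s}=\frac{[k]_s}{[m]_s}.
\]
The FKG inequality \cite{FKG} states that two non-increasing functions on a finite distributive lattice have non-negative covariance under any probability with $\omega(a\vee b)\omega(a\wedge b)\ge\omega(a)\omega(b)$. Our $\omega$ satisfies this with equality. By (\ref{cond}), $\sigma/\omega$ is non-increasing, and so is the indicator of $\{1\in I\}$. Hence $\sigma(1\in I)\ge[k]_s/[m]_s$.
\end{IEEEproof}

We now pass to the network. Let $f$ be a function of the state that is symmetric within each station. Let $U_jf(x)$ be its expected value after one SCQ placement at station $j$, and $B_jf(x)$ its expected value after the dedicated arrivals of station $j$. The operator
\[
R_jf=r_{j0}f+\sum_k r_{jk}U_kf
\]
describes the forwarding of one packet already released by station $j$. Distinct $U_k$ act on distinct stations, so all the $U_k$ and $R_j$ commute. Each $B_k$ also commutes with each $R_j$, because $R_j$ does not involve a station that has dedicated arrivals.

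\begin{defin}
The class $\F$ consists of the real functions $f$ of the state with the following two properties.

\textbf{F1}: $f(x)\le f(y)$ if $x^j\preceq y^j$ and $|x^j|=|y^j|$ for all $j$.

\textbf{F2}: $R_jf(x)\le f(x+e_{j,n})$ for all $x$, $j$ and $n$.
\end{defin}

Property \textbf{F1}, which implies symmetry, says that balancing does not increase the cost. Property \textbf{F2} says the same of forwarding a packet. Every non-decreasing function of $|x|$ is in $\F$. For one station without feedback, $\F$ is the class of cost functions of \cite{HLL}.

For $M\in\Z_+^J$ and a state $y$ with $|y^j|\le M_j$ for all $j$, define
\[
G^f_M(y)=\Big(\prod_jR_j^{M_j-|y^j|}f\Big)(y).
\]
This is the expected cost after forwarding, if service has reduced the station totals $M$ to the state $y$. Let $M(x)=(|x^j|)_j$, and let $Y(x)$ be the state left by MWM at all stations. The first two phases of a slot are then described by the operator
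\[
Df(x)=E\big[G^f_{M(x)}(Y(x))\big].
\]

\begin{lem}\label{closure}
Let $f\in\F$.

(a) $U_kf$, $B_kf$ and $R_kf$ belong to $\F$.

(b) $G^f_M(y)\le G^f_M(z)$ if $y^j\preceq z^j$ and $|z^j|\le M_j$ for all $j$.

(c) If the service patterns of the stations are independent and each satisfies (\ref{cond}), then $Df\in\F$.
\end{lem}
\begin{IEEEproof}
(a) Let $O$ be $U_k$ or $B_k$. It adds packets at a random set of ranks whose law does not depend on the state. So \textbf{F1} for $Of$ follows from Lemma \ref{major}. The sorted versions of $x$ and $x+e_{j,n}$ differ by one packet at station $j$, and they still do after the same vector is added to both. Hence
\[
R_jOf(x)=OR_jf(x)\le Of(x+e_{j,n}).
\]
Since $\F$ is convex, $R_kf\in\F$ as well.

(b) Suppose $|y^j|<M_j$. By (a), there is $h\in\F$ with
\[
G^f_M(y)=R_jh(y)\le h(y+e_{j,n})=G^f_M(y+e_{j,n}).
\]
If $|y^j|<|z^j|$, add a packet to a shortest queue of $y^j$. This raises $g_{y^j}(\ell)$ by one, and only for $\ell\le\min_n y^j_n$. For those $\ell$ we had $g_{y^j}(\ell)=|y^j|-N_j\ell<|z^j|-N_j\ell\le g_{z^j}(\ell)$. So $y^j\preceq z^j$ is preserved, and $G^f_M$ has not decreased. Repeat until all totals agree, and then apply (a) and \textbf{F1}.

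(c) Use the same service patterns in the states being compared. By Lemma \ref{major}, $Y(\cdot)$ then preserves $\preceq$ at each station. With (b), this gives \textbf{F1} for $Df$.

For \textbf{F2}, we first compare $U_kDf(x)$ with $DU_kf(x)$. Since $U_k$ commutes with every $R_j$, both are expected values of the same function $G^f_{M(x)+e_k}$. At station $k$, the argument is the $Y$ of Lemma \ref{inter} in the first case and the $Y'$ in the second. The other stations are served identically. So (b) gives $U_kDf\le DU_kf$. Averaging over destinations,
\begin{align*}
R_jDf(x)&\le DR_jf(x)=E\big[G^f_{M(x)+e_j}(Y(x))\big]\\
&\le E\big[G^f_{M(x)+e_j}(Y(x+e_{j,n}))\big]\\
&=Df(x+e_{j,n}),
\end{align*}
where the second inequality uses (b) again.
\end{IEEEproof}

We can now prove the first main result.

\begin{theor}\label{opt}
Suppose that $q_j\le q^*(N_j,K_j(\tau),p_j)$ for all $j$ and $\tau$. For the Poisson network, it suffices that $q_j\le p_j$ for all $j$. Then for every policy $\pi$, every time $T$ and every non-negative $f\in\F$,
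\[
E[f(X^*(T))]\le E[f(X^\pi(T))].
\]
In particular, $|X^*(T)|\le_{st}|X^\pi(T)|$.
\end{theor}
\begin{IEEEproof}
Condition on the schedule. In the Poisson network, condition also on the tick times, so that the horizon is a fixed number of slots, again denoted by $T$. Let $D_\tau$ be the operator $D$ of slot $\tau$. Put $f_T=f$ and
\[
h_\tau=\Big(\prod_jU_j^{A_j(\tau)}\Big)\Big(\prod_jB_j\Big)f_\tau,\qquad f_{\tau-1}=D_\tau h_\tau,
\]
where $B_j$ is the identity at stations without dedicated arrivals. Then $f_\tau$ is the expected final cost of MWM/SCQ from the end of slot $\tau$. By Lemma \ref{closure}, all these functions are in $\F$.

Consider any single decision, and suppose that MWM/SCQ is followed afterwards. If the decision is a placement, the expected final cost is obtained from $f_\tau$ by operators of the types $R$, $U$ and $B$. As a function of the state after the placement, it is therefore in $\F$. By \textbf{F1}, a shortest connected queue minimizes it. If the decision is a choice of matchings that takes $x$ to $y$, the expected final cost is $G^{h_\tau}_{M(x)}(y)$. By Lemmas \ref{mwm} and \ref{closure}(b), MWM minimizes it.

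Future draws are independent of the past, and the number of decisions is bounded. Backward induction over the decisions shows that no policy has a smaller expected cost. Taking for $f$ the indicator of $\{|x|>a\}$ gives the last claim.
\end{IEEEproof}

The condition $q\le p$ for Poisson networks cannot be relaxed.

\begin{theor}\label{sharp}
Let $N\ge2$, $0<p<q<1$ and $T>0$. There is a two-station Poisson tandem whose second station has parameters $N,p,q$, an initial state and a policy $\pi$ such that $E|X^\pi(T)|<E|X^*(T)|$.
\end{theor}
\begin{IEEEproof}
Station 1 is a single queue that is always connected and has clock rate $\nu$. Station 2 has a fixed positive clock rate. There are no external arrivals, and every queue starts with one packet. Policy $\pi$ idles station 1 until the first epoch of station 2, and otherwise follows MWM/SCQ.

Let $\nu\to\infty$. With probability tending to one, the upstream packet moves before the first epoch of station 2 under MWM/SCQ, and between its first two epochs under $\pi$. Condition on tick and epoch times of this kind, and let $m$ be the number of epochs of station 2 up to time $T$.

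The first epoch serves a packet under both policies, so the occupancies agree if $m\le1$. Just before the second epoch, station 2 is in state $b=(1,\dots,1)$ or $b'=(2,1,\dots,1,0)$. By (\ref{Slaw}) and (\ref{Zlaw}), the probability of $b$ is $1/[N]_t$ under MWM/SCQ and $1/[N]_s$ under $\pi$. The latter is larger, since $s<t$.

By Lemma \ref{major}, the expected occupancy after $m-1$ further epochs is no larger from $b$ than from $b'$. For $m=2$ it is smaller by $t^{N-1}/[N]_t>0$. Since $\Pr(m=2)>0$ and occupancies are bounded, the claim holds for large $\nu$.
\end{IEEEproof}

\section{Exact Delay of MWM/SCQ}\label{exactsec}
In this section we consider Poisson networks under MWM/SCQ, and we identify the state of a station with its sorted version. For a sorted $x\in\Z_+^N$, let $m_\ell$ be the number of entries equal to $\ell$, and define
\begin{equation}\label{weight}
w_N(x)=\frac{[N]_t!}{\prod_{\ell\ge0}[m_\ell]_t!}\ \prod_{m<n}t^{(x_m-x_n-1)^+}.
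\end{equation}
Let $u(y,x)$ be the probability that a placement takes $y$ to $x$. Let $d(x,y)$ be the probability that an epoch releases a packet from $x$ and leaves $y$.

\begin{lem}\label{db}
If $q=p$, then $w_N(y)u(y,x)=w_N(x)d(x,y)$.
\end{lem}
\begin{IEEEproof}
Both sides vanish unless $x$ arises from $y$ by raising one entry from some value $\ell$ to $\ell+1$. Let $m_\ell$ and $m_{\ell+1}$ be multiplicities in $y$. Let $y$ have $a$ entries above $\ell+1$ and $b$ entries below $\ell$. By (\ref{Zlaw}) and (\ref{Slaw}),
\[
u(y,x)=\frac{t^{b}[m_\ell]_t}{[N]_t},\qquad d(x,y)=\frac{t^{a}[m_{\ell+1}+1]_t}{[N]_t}.
\]
In (\ref{weight}), the move multiplies the first factor by $[m_\ell]_t/[m_{\ell+1}+1]_t$. It raises the exponent of $t$ by one for each of the $b$ low entries, and lowers it by one for each of the $a$ high entries. Hence $w_N(x)/w_N(y)=u(y,x)/d(x,y)$.
\end{IEEEproof}

\begin{lem}\label{norm}
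For $|z|<1$, the sum over all sorted $x\in\Z_+^N$ satisfies
\[
W_N(z):=\sum_xz^{|x|}w_N(x)=\frac1{(z;t)_N}.
\]
\end{lem}
\begin{IEEEproof}
Suppose that $x$ has $n$ positive entries. Subtract one from each of them to get a sorted $y\in\Z_+^n$. By (\ref{weight}),
\begin{equation}\label{peel}
z^{|x|}w_N(x)=\qbin{N}{n}{t}z^n\,(zt^{N-n})^{|y|}w_n(y).
\end{equation}
So, as formal power series with $W_0=1$,
\begin{equation}\label{rec}
(1-z^N)W_N(z)=\sum_{n<N}\qbin{N}{n}{t}z^nW_n(zt^{N-n}).
\end{equation}
We also have
\begin{equation}\label{vand}
\sum_{n=0}^N\qbin{N}{n}{t}z^n(z;t)_{N-n}=1 .
\end{equation}
Indeed, substitute $\qbin{N}{n}{t}=\qbin{N-1}{n}{t}+t^{N-n}\qbin{N-1}{n-1}{t}$. The sum becomes the same sum for $N-1$, with its $n$th term multiplied by $(1-zt^{N-1-n})+zt^{N-1-n}=1$.

By induction on $N$, $W_n(zt^{N-n})=(z;t)_{N-n}/(z;t)_N$ for $n<N$. By (\ref{vand}), the right side of (\ref{rec}) is then $(1-z^N)/(z;t)_N$. This proves the formal identity, and the series of $1/(z;t)_N$ converges for $|z|<1$.
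\end{IEEEproof}

Assume from now on that the routing matrix has spectral radius below one. Let $(\lambda_j)$ solve the traffic equations $\lambda_k=\gamma_k+\sum_j\lambda_jr_{jk}$. Put $\rho_j=\lambda_j/\mu_j$ and $\gamma=\sum_j\gamma_j$. For $\mathbf a\in[0,1)^J$, define
\[
L(\mathbf a)=\sum_j\sum_{n=0}^{N_j-1}\frac{\rho_j(1-a_j)^n}{1-\rho_j(1-a_j)^n}.
\]
The following is the second main result.

\begin{theor}\label{exact}
Consider a Poisson network with $0<q_j=p_j<1$ and $0<\rho_j<1$ for all $j$.

(a) Under MWM/SCQ, the sorted state is an irreducible positive recurrent Markov chain with stationary distribution
\[
\Pi(x)=\prod_j(\rho_j;t_j)_{N_j}\ \rho_j^{|x^j|}\,w_{N_j}(x^j),
\]
where the $j$th factor uses the parameter $t_j=1-p_j$.

(b) Under $\Pi$, the occupancy of station $j$ is distributed as $\sum_{n=0}^{N_j-1}\Gamma_{j,n}$, where the $\Gamma_{j,n}$ are independent and $\Pr(\Gamma_{j,n}\ge m)=(\rho_jt_j^n)^m$ for $m\ge0$.

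(c) For every initial state and every policy $\pi$,
\[
\liminf_{T\to\infty}E|X^\pi(T)|\ \ge\ \lim_{T\to\infty}E|X^*(T)|=L(\mathbf p).
\]
\end{theor}
\begin{IEEEproof}
(a) Let $u_j$ and $d_j$ be the kernels $u$ and $d$ of station $j$, acting on network states. By Lemma \ref{db},
\begin{equation}\label{local}
\Pi(x)\mu_jd_j(x,y)=\Pi(y)\lambda_ju_j(y,x).
\end{equation}
Summing over $x$ shows that the probability flux of releases from station $j$ that leave $y$ behind is $\lambda_j\Pi(y)$.

We check global balance at $x$, counting transitions from $x$ to itself on both sides. The flux into $x$ through placements is
\[
\sum_{k,y}\Big(\gamma_k+\sum_j\lambda_jr_{jk}\Big)\Pi(y)u_k(y,x).
\]
By the traffic equations and (\ref{local}), this equals $\Pi(x)\sum_{k,y}\mu_kd_k(x,y)$, the flux out of $x$ through releases. The flux into $x$ through departures from the network is $\sum_j\lambda_jr_{j0}\Pi(x)=\gamma\Pi(x)$, the flux out of $x$ through external arrivals.

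The rates are bounded, and $\Pi$ sums to one by Lemma \ref{norm}. So $\Pi$ is stationary. Since $\Pi>0$, every state is positive recurrent. The empty state can be reached from every state, so the chain is irreducible.

(b) By Lemma \ref{norm}, the occupancy of a station has generating function
\[
\frac{W_N(\rho z)}{W_N(\rho)}=\prod_{n=0}^{N-1}\frac{1-\rho t^n}{1-\rho t^nz}.
\]

(c) From an initial state $x_0$, the law of $X^*(T)$ converges to $\Pi$ and is bounded by $\Pi/\Pi(x_0)$. By dominated convergence and (b), the mean tends to $L(\mathbf p)$. The inequality follows from Theorem \ref{opt}.
\end{IEEEproof}

By Little's law, the minimum average delay is $L(\mathbf p)/\gamma$, which is (\ref{main}). The term $n=0$ of each station is the mean of an $M/M/1$ queue with the same load. The other terms are the exact cost of random connectivity. For fixed $p$, their sum is at most $\sum_{n\ge1}t^n/(1-t^n)$, whatever $N$ and $\rho$ are. Comparison with an integral shows that the mean occupancy of a station exceeds
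\[
\frac{1}{\log(1/t)}\,\log\frac{1-\rho t^N}{1-\rho}
\]
by an amount between $0$ and $\rho/(1-\rho)$.

\begin{cor}\label{longest}
Under the assumptions of Theorem \ref{exact}, let $C_\ell$ be the stationary number of queues of a given station with at least $\ell$ packets. Then $C_0=N,C_1,C_2,\dots$ is a Markov chain with
\[
P(a,b)=\qbin{a}{b}{t}(\rho t^{N-a})^b\,(\rho t^{N-a};t)_{a-b},\quad 0\le b\le a .
\]
The longest queue is shorter than $\ell$ with probability $P^\ell(N,0)$, and
\[
\lim_{\ell\to\infty}\Pr(C_\ell>0)^{1/\ell}=\rho\,\max(\rho,1-p)^{N-1}.
\]
\end{cor}
\begin{IEEEproof}
By (\ref{peel}) and Lemma \ref{norm}, $\Pr(C_1=n)=P(N,n)$. Given $C_1=n$, the vector $y$ in (\ref{peel}) has the stationary law of a station with $n$ queues and load $\rho t^{N-n}$. Iterating gives the chain.

The matrix $P$ is triangular, with positive entries on and below the diagonal. So the limit is the largest of the numbers $P(a,a)=\rho^at^{a(N-a)}$, $1\le a\le N$. Their logarithm is convex in $a$, so the maximum is at $a=1$ or $a=N$.
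\end{IEEEproof}

\begin{cor}\label{sandwich}
In a Poisson network with $0<q_j\le p_j<1$ and $0<\rho_j<1$ for all $j$, every limit point of $E|X^*(T)|$ as $T\to\infty$ lies between $L(\mathbf p)$ and $L(\mathbf q)$.
\end{cor}
\begin{IEEEproof}
Condition on the external arrivals and the epochs. The law (\ref{Slaw}) satisfies (\ref{cond}). So by Lemma \ref{closure}, the expected final occupancy after each step is a function $f\in\F$ of the state.

For sorted $x$ and $m\le n$, we have $x+e_n\preceq x+e_m$ and $(x-e_m)^+\preceq(x-e_n)^+$. Raising each $q_j$ to $p_j$ makes $Z$ stochastically larger. By \textbf{F1}, this does not increase any one-step expected value of $f$. Lowering each $p_j$ to $q_j$, with $\mu_j$ held fixed, makes the served rank stochastically larger. By Lemma \ref{closure}(b), this does not decrease any one-step expected value of $f$.

By backward induction, $E|X^*(T)|$ lies between its values in the two modified networks. Theorem \ref{exact} applies to both.
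\end{IEEEproof}

Finally, we solve one station in finite time. Let $\lambda>0$ be its arrival rate and $\rho=\lambda/\mu$, which now need not be below one. Put $\kappa=\sqrt{\lambda\mu t^{N-1}}/[N]_t$, $c_n=\sqrt{\rho t^{N+1-2n}}$, and
\begin{align*}
\Phi(z)={}&\prod_{m<n}\frac{(1-z_m/z_n)(1-z_mz_n)}{(1-z_m/(tz_n))(1-z_mz_n/t)}\\
&\times\prod_{n=1}^N\frac{1-z_n^2}{1-z_n/c_N}.
\end{align*}
For $x\in\Z^N$, define
\begin{multline*}
v(T,x)=e^{-(\lambda+\mu)T}\oint\!\cdots\!\oint\Phi(z)\\
\times\prod_{n=1}^N\Big(\frac{z_n}{c_n}\Big)^{x_n}e^{\kappa T(z_n+1/z_n)}\frac{dz_n}{2\pi\mathrm iz_n}.
\end{multline*}
The contours are positively oriented circles around $0$ with $|z_n|<t|z_{n+1}|$ for $n<N$ and $|z_N|<\min(\sqrt t,c_1)$.

\begin{theor}\label{transient}
Consider a single Poisson station without feedback, with $0<q=p<1$, started empty. For every sorted $x\in\Z_+^N$ and $T\ge0$,
\[
\Pr(X^*(T)=x)=\rho^{|x|}\,w_N(x)\,v(T,x).
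\]
\end{theor}
\begin{IEEEproof}
By Lemma \ref{db}, the chain is reversible with respect to $\rho^{|x|}w_N(x)$, and $w_N(0)=1$. So it suffices to show that $v(T,x)$ is the probability of being empty at time $T$ when started from $x$.

By (\ref{Zlaw}) and (\ref{Slaw}), rank $n$ receives packets at rate $\kappa c_n$ and is offered service at rate $\kappa/c_n$. These rates sum over $n$ to $\lambda$ and $\mu$. Differentiating the integral, and suppressing $T$, gives
\begin{multline}\label{free}
\partial_Tv(x)=\sum_n\kappa c_n\big(v(x+e_n)-v(x)\big)\\
+\sum_n\frac{\kappa}{c_n}\big(v(x-e_n)-v(x)\big).
\end{multline}
We claim that for all $x\in\Z^N$,
\begin{align}
v(x+e_n)&=v(x+e_{n+1})&&\text{if }x_n=x_{n+1},\label{tie}\\
v(x-e_N)&=v(x)&&\text{if }x_N=0.\label{wall}
\end{align}

Since $c_{n+1}=c_n/t$, taking the difference of the two sides of (\ref{tie}) multiplies the integrand by $(z_n-tz_{n+1})/c_n$. This cancels the pole at $z_n=tz_{n+1}$. We can then enlarge the circle of $z_n$ to that of $z_{n+1}$ without crossing a pole. The integrand is antisymmetric in $z_n$ and $z_{n+1}$, so the integral vanishes.

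Taking the difference in (\ref{wall}) multiplies the integrand by $c_N/z_N-1$. This turns the factor $(1-z_N^2)/(1-z_N/c_N)$ into $c_N(1/z_N-z_N)$. The remaining non-zero poles in $z_N$ are $z_m/t$, which lie inside its circle, and $t/z_m$, which lie outside the unit circle. So we can move $z_N$ to the unit circle. The integrand, taken with respect to arc length, is odd under $z_N\mapsto1/z_N$, and the integral vanishes.

Applying (\ref{tie}) at $x-e_n-e_{n+1}$ also gives $v(x-e_n)=v(x-e_{n+1})$ when $x_n=x_{n+1}$. Hence, for sorted $x\ge0$, we may replace each $x\pm e_n$ in (\ref{free}) by the sorted version of its positive part. This makes (\ref{free}) the backward equation of the chain.

It remains to check $T=0$. On the contours, $\Phi$ is a convergent power series in the quantities $z_m/z_n$, $m<n$, and $z_n$, with constant term one. Give $z_n$ the degree $N+1-n$. Each of these quantities then has positive degree. So for $x\ge0$, $v(0,x)$ is one if $x=0$ and zero otherwise.

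Since $|z_n|<c_n$, the function $v$ is bounded over $x\ge0$ on bounded time intervals. The rates are bounded, so the backward equation has only one such solution.
\end{IEEEproof}

For $N=1$, Theorem \ref{transient} reduces to the classical Bessel function formula for the $M/M/1$ queue.

\section{Conclusions}\label{conc}
We showed that the delay optimality of MWM extends from one station to networks of arbitrary topology with fixed Markov routing, provided that packets join their shortest connected queue and $q\le q^*$ at every station. For Poisson networks the condition is $q\le p$, and it is sharp. At $q=p$ the optimally controlled Poisson network has a product form, which gives the minimum delay for any number of queues and any stable load.

Three questions are left open. We have not shown that $q^*$ is sharp when several servers of a station act in the same slot. Our closed form does not extend to $q\neq p$ or to dedicated arrivals. We also make no claim about policies that may keep a packet after seeing which queues heard it.

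\end{document}
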